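# Which Global Minimum Does Simulated Annealing with a Record-Dependent Temperature Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simulated annealing algorithm of Bohachevsky, Johnson and Stein in the form analysed by Locatelli (2000). Its temperature is proportional to the power $g>1$ of the gap between the current value and an estimate of the optimal value. We determine which global minima it selects, assuming that candidates are uniform in a ball of radius $R$, that cooling is logarithmic or slower and sufficiently regular, and that the global minima are interior, smooth, nondegenerate and more than $R$ apart. The iterates converge in distribution. For $1<g<3$ every global minimum has positive limiting probability. For $g\ge3$ only those survive which minimize an explicit affine invariant of the derivatives up to order four, whatever their Hessian determinants. A further invariant breaks ties at each of $g=5,7,\ldots$. The logarithmic asymptotics of the probability of each discarded minimum are also obtained.

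**Key words:** Simulated annealing; Continuous global optimization; Cooling schedule; Multiple global minima

## 1. Introduction

Simulated annealing is a family of random search methods for the problem

$$f^*=\min_{x\in X}f(x),\qquad X\subset R^d .$$

The methods considered here have the following form.

1. Choose $Y_0\in X$ and set $k:=0$.
2. Draw a candidate $X_{k+1}$ near $Y_k$.
3. Given a temperature $c_k>0$, set $Y_{k+1}:=X_{k+1}$ with probability
$$\min\{1,\exp([f(Y_k)-f(X_{k+1})]/c_k)\},\tag{1}$$
and set $Y_{k+1}:=Y_k$ otherwise.
4. Increase $k$ by one and return to Step 2.

Bohachevsky, Johnson and Stein [3] proposed a temperature which is a power of the gap between $f(Y_k)$ and an estimate of $f^*$. Locatelli [11] studied the version

$$c_k=\alpha[f(Y_k)-f_k^*+t_k]^g,\tag{2}$$

where $f_k^*=\min_{j\le k}f(Y_j)$ is the record and $t_k\downarrow0$ is deterministic. He proved that $f(Y_k)\to f^*$ in probability, under assumptions which allow any finite number of global minima. This leaves open which of these minima the algorithm selects.

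For temperatures which depend on time alone, the answer is classical. Hwang [10] showed that the Gibbs distributions converge to a distribution which gives a nondegenerate global minimum with Hessian $H_i$ a weight proportional to $(\det H_i)^{-1/2}$. Weak convergence results for annealing processes are given in [5, 8, 9], and degenerate minima are treated in [1, 4, 13].

State-dependent temperatures appear in [6, 7]. There the process with frozen parameters has an explicit invariant density which is a function of $f$ alone, so the question again reduces to Laplace's method. For a related diffusion which uses the value $f^*$, it is shown in [2] that, in the convergent regime, every global minimum is selected with positive probability. Under (1) and (2) no such explicit density is available, and to our knowledge the limit distribution has not been studied.

In this paper we show that the selection rule for (2) is different. Under the assumptions of Section 2, the part of $\{f\le f^*+u\}$ near the $i$th global minimum has volume

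$$\rho_iu^{d/2}(1+b_{i,1}u+b_{i,2}u^2+\cdots),$$

and Hwang's weights are proportional to $\rho_i$. We prove that $Y_k$ has a limit distribution, whose support consists exactly of the minima for which

$$(b_{i,1},\ldots,b_{i,\lfloor(g-1)/2\rfloor})$$

is lexicographically smallest. Thus for $g\ge3$ the algorithm may converge to a minimum whose Gibbs weight is arbitrarily small.

Section 2 presents and discusses the assumptions. In Section 3 the result is derived from three lemmas and an approximation theorem, whose proofs are in the Appendix.

## 2. The algorithm and the assumptions

Let $m$ denote Lebesgue measure and $S(x,R)$ the closed ball with center $x$ and radius $R$. Put

$$\phi=f-f^*,\qquad B_\epsilon=\{x\in X:\phi(x)\le\epsilon\},\qquad a=\frac d2,\qquad \gamma=\frac{g-1}2 .$$

Throughout, $\alpha>0$ and $g>1$. The first two assumptions concern the problem.

ASSUMPTION 1. *$X$ is a convex compact set with nonempty interior, and $f$ is continuous.*

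ASSUMPTION 2. *The global minima $x_1^*,\ldots,x_M^*$, $2\le M<\infty$, are interior points of $X$ at mutual distances greater than $R$. Near each $x_i^*$ the function $f$ is $C^\infty$, and its Hessian $H_i$ at $x_i^*$ is positive definite.*

The separation prevents a direct jump from one global minimum to another. The other local minima are not restricted. Since the result depends on lower-order terms of the volume, we also need to specify the candidate distribution exactly.

ASSUMPTION 3. *Given the past, $X_{k+1}$ is uniform on $S(Y_k,R)\cap X$.*

Let $\Omega=\max_X\phi$ and $N=\lfloor4\,\mathrm{diam}(X)/R\rfloor+1$.

ASSUMPTION 4. *The sequence $\{t_k\}$ is nonincreasing, converges to $0$, satisfies $t_k-t_{k+1}=O(k^{-\eta})$ for some $\eta>0$, and for all large $k$*

$$\alpha t_k^g\ge\frac{N\Omega}{\log k}.\tag{3}$$

Inequality (3) is the cooling condition of [11]. The condition on the increments holds for all the usual logarithmic schedules.

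Fix a small $u_0>0$. Then $B_{u_0}$ consists of $M$ components $W_i\subset S(x_i^*,R/8)$, called *wells*, which are more than $R$ apart. By the Morse lemma there are smooth coordinates $z$ on $W_i$ in which $\phi=|z|^2$. Let $V_i(u)=m(W_i\cap B_u)$. Expanding the Jacobian and integrating over spheres, on which the odd terms vanish, we obtain for every $r$

$$V_i'(u)=\rho_iu^{a-1}\Big[a+\sum_{l=1}^r(a+l)b_{i,l}u^l+O(u^{r+1})\Big],\qquad 0<u\le u_0,\tag{4}$$

where $\rho_i$ is proportional to $(\det H_i)^{-1/2}$. The numbers $b_{i,l}$ are invariant under affine changes of variables. The first has a simple expression.

OBSERVATION 1. *In affine coordinates in which $H_i$ is the identity, with subscripts denoting derivatives at $x_i^*$,*

$$b_{i,1}=\frac2{d+2}\Big[\frac1{12}\sum_{j,k,l}f_{jkl}^2+\frac18\sum_{j,k,l}f_{jjl}f_{kkl}-\frac18\sum_{j,k}f_{jjkk}\Big].$$

*Proof.* By (4), $\int_{W_i}e^{-\phi/T}dx$ is a constant multiple of $T^a[1+(a+1)b_{i,1}T+o(T)]$. By Laplace's method, the coefficient of $T$ in the bracket is also the mean of $(\nabla^3f[z,z,z])^2/72-\nabla^4f[z,z,z,z]/24$ for a standard Gaussian vector $z$. Computing the Gaussian moments gives the formula. ∎

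Let $\mathcal I$ be the set of indices $i$ for which $(b_{i,1},\ldots,b_{i,\lfloor\gamma\rfloor})$ is lexicographically smallest. If $g<3$ this vector is empty and $\mathcal I=\{1,\ldots,M\}$.

## 3. Convergence in distribution of the algorithm

We first replace $t_k$ by a small constant $t>0$ and the record by $f^*$. For levels $u,v\ge0$ write

$$s=s(u)=u+t,\qquad T(u)=\alpha s^g,\qquad A(u,v)=e^{-(v-u)^+/T(u)}.$$

The resulting *frozen chain* $P_t$ makes accepted moves according to

$$\theta(x)A(\phi(x),\phi(y))\,dy,\quad y\in S(x,R)\cap X,\qquad \theta(x)=1/m(S(x,R)\cap X).$$

The function $\theta$ is continuous and positive. The chain satisfies Doeblin's condition (Remark 5 in the Appendix), so it has a unique invariant distribution $\pi_t$.

To describe the escape from $W_i$ we use a chain $\{U_n\}$ on $[0,u_0]$, called the *level chain*. Its substochastic kernel is

$$K_i(u,dv)=\frac{A(u,v)-\frac12A(0,v)}{Z_i(u)}\,dV_i(v),\qquad Z_i(u)=\int_0^{u_0}A(u,v)\,dV_i(v).\tag{5}$$

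The numerator lies between $A(u,v)/2$ and $A(u,v)$. The missing mass is interpreted as killing. It will correspond to a regeneration of the frozen chain, as in Nummelin's splitting technique [12].

Fix a small $u_1\le u_0/4$. Let $\tau_\delta$ be the first $n$ with $U_n\ge\delta$, with $\tau_\delta=\infty$ if the chain is killed first. The chain is stopped at $\tau=\tau_{u_1}$. Put

$$h_i(u)=P_u[\tau<\infty],\qquad s_n=s(U_n).$$

The symbols $\hat P_u$ and $\hat E_u$ refer to the chain conditioned on $\tau<\infty$. This is a Markov chain with kernel $K_i(u,dv)h_i(v)/h_i(u)$.

For integers $1\le r\le\gamma$ define

$$I_r(t)=\sqrt{\frac g{\alpha(g-1)}}\times\begin{cases}\mathrm B(r+1,\gamma-r)\,t^{r-\gamma}\,|\log t|^{-1/2}&\text{if }r<\gamma,\\[2pt] 2\,|\log t|^{1/2}&\text{if }r=\gamma,\end{cases}\tag{6}$$

where $\mathrm B$ is the Beta function. In both cases $I_r(t)\to\infty$ as $t\to0$.

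The idea of the proof is as follows. An escape typically consists of about $t^{-\gamma}$ small ascents, up to a logarithmic factor. Each ascent competes with the possible descents, so it depends on the well essentially through $V_i'/V_i$, from which $\rho_i$ cancels. The coefficient $b_{i,r}$ changes the probability of one ascent by a relative amount of order $u^r$, and these changes have an unbounded sum exactly when $r\le\gamma$.

The first lemma contains the required facts about one well. Here and below, $c$ and $C$ denote positive constants independent of $t$ and of the starting point. A subscript indicates a further dependence.

LEMMA 1. *Let Assumptions 1 and 2 hold. If $u_1$, and then $t_0$, are chosen small enough, the following hold for every $i$, $0<t\le t_0$ and $0\le u<u_1$.*

*(a) $c\exp(-Cs^{1-g})\le h_i(u)\le C\exp(-cs^{1-g})$.*

*(b) For real $r>\gamma$ and $\delta>0$, $\ \hat E_u\sum_{n<\tau}s_n^r1\{s_n\le\delta\}\le C_r\delta^{(r-\gamma)/2}$.*

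*(c) For integers $1\le r\le\gamma$, as $t\to0$,*
$$\hat E_0\sum_{n<\tau}U_n^r\sim I_r(t),\qquad \hat E_0\sum_{n<\tau}s_n^{r+1}=o(I_r(t)).$$

*(d) As $t\to0$, $h_i(u)$ has a positive limit for each fixed $u>0$. For each fixed $\delta\in(0,u_1)$, the law of $U_{\tau_\delta}$ under $\hat P_0$ converges in total variation.*

*Proof.* See the Appendix.

The second lemma compares two wells.

LEMMA 2. *Let Assumptions 1 and 2 hold. If $b_{i,l}=b_{j,l}$ for all $l\le\gamma$, then $h_j(0)/h_i(0)$ has a limit in $(0,\infty)$ as $t\to0$. Otherwise, if $r\le\gamma$ is the first index at which the coefficients differ,*

$$\log\frac{h_j(0)}{h_i(0)}\sim\frac{2r}d(b_{j,r}-b_{i,r})I_r(t).$$

*Proof.* See the Appendix.

The third lemma shows that the weight of a well is inversely proportional to $h_i(0)$, up to a convergent factor.

LEMMA 3. *Let Assumptions 1–3 hold. For all $i,j$ and $\epsilon>0$, as $t\to0$, the ratio*

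$$\frac{\pi_t(W_i)h_i(0)}{\pi_t(W_j)h_j(0)}$$

*has a limit in $(0,\infty)$, and $\pi_t(X\setminus B_\epsilon)=o(\pi_t(W_j))$.*

*Proof.* See the Appendix.

It remains to connect the frozen chain with the algorithm.

THEOREM 1. *Under Assumptions 1–4, the total variation distance between the law of $Y_k$ and $\pi_{t_k}$ is $O(k^{-c})$ for some $c>0$.*

*Proof.* See the Appendix.

We can now prove the main result.

THEOREM 2. *Let $g>1$ and let Assumptions 1–4 hold. Then $Y_k$ converges in distribution to $\sum_ip_i\delta_{x_i^*}$, where the weights do not depend on $Y_0$ or on $\{t_k\}$, and*

$$p_i>0\iff i\in\mathcal I .$$

*Moreover, let $i\in\mathcal I$, $j\notin\mathcal I$, and let $r$ be the first index with $b_{j,r}\ne b_{i,r}$. Then*

$$\log P[Y_k\in W_j]\sim-\frac{2r}d(b_{j,r}-b_{i,r})\,I_r(t_k).\tag{7}$$

*Proof.* By Lemmas 2 and 3, $\pi_t(W_j)/\pi_t(W_i)$ has a finite positive limit if $i,j\in\mathcal I$. If $i\in\mathcal I$ and $j\notin\mathcal I$, its logarithm is asymptotic to $-(2r/d)(b_{j,r}-b_{i,r})I_r(t)$, which tends to $-\infty$. Also $\pi_t(B_\epsilon)\to1$ for every $\epsilon>0$. Hence $\pi_t$ converges weakly to a distribution with support $\{x_i^*:i\in\mathcal I\}$. By Theorem 1, the law of $Y_k$ has the same limit.

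By (3), $I_r(t_k)=O(t_k^{-\gamma})=O(\sqrt{\log k})$. Therefore $\pi_{t_k}(W_j)=k^{-o(1)}$, the error in Theorem 1 is negligible in comparison, and (7) follows. ∎

In particular, if $g\ge3$ and a single index $i$ minimizes $b_{i,1}$, then $Y_k\to x_i^*$ in probability.

As an example, take $X=[-2,2]$ and $R<2$. Let $f(x)=\mu(x+1)^2$ near $-1$, let $f(x)=(x-1)^2+(x-1)^4$ near $1$, and let $f$ be positive elsewhere. The first coefficients are $0$ and $-1/2$. Hwang's weight of the point $1$ is $\sqrt\mu/(1+\sqrt\mu)$, which can be arbitrarily small. Nevertheless $Y_k\to1$ in probability for every $\mu>0$ and every $g\ge3$.

Hwang's formula also fails in general for $g<3$. In fact, the weights of the surviving minima are not determined by the behaviour of $f$ near them.

OBSERVATION 2. *For all $\alpha>0$, $g>1$ and $\epsilon>0$ there is a problem satisfying Assumptions 1 and 2, with $M=2$, such that $f$ is the same quadratic near both minima up to translation, and $p_2<\epsilon$.*

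*Proof.* See the Appendix.

## 4. Conclusion

For uniform candidates, slow regular cooling and separated nondegenerate interior minima, the algorithm with cooling schedule (2) has a limit distribution. The exponent $g$ determines how many terms of the volume expansion are used to choose its support, and the $r$th term enters exactly at $g=2r+1$. The effect is asymptotic and, as (7) shows, it can be very slow. Nonuniform candidate distributions, and degenerate or boundary minima, are not covered by the present proof.

## Appendix

### A. PROOF OF LEMMA 1

We omit the index $i$. By (4), $V'(v)\asymp v^{a-1}$. For $u<u_1$, $T=T(u)$ and $l\ge0$, this gives

$$\int_u^{u_0}v^lA(u,v)\,dV(v)\le C_lT(u+T)^{l+a-1},\qquad Z(u)\asymp(u+T)^a .\tag{8}$$

Define

$$\beta=\frac1T,\qquad L=\gamma\log\frac1s,\qquad \ell=|\beta'|^{-1/2}=\sqrt{\alpha/g}\;s^{1+\gamma},\qquad \Delta=\ell\sqrt{2L},$$

$$F(u)=\int_u^{u_0}\beta,\qquad G(u)=\int_u^{u_0}\frac{2L}\Delta,\qquad \zeta(u,v)=\frac{G(u)-G(v)}{2L(u)} .$$

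Up to sign, $F$ is the analogue of the modified objective function of [6, 7]. The quantity $\Delta(u)$ will be the typical step of the conditioned chain, and $\zeta$ measures a step in this unit. We write $L_n=L(U_n)$ and $\zeta_n=\zeta(U_n,U_{n+1})$.

We may suppose that $t_0\le u_1$, that $L\ge1$ and $\Delta$ is increasing on $[0,u_0]$, and that $T\le\ell\le\Delta\le s/4$ on $[0,u_1]$. For $u<u_1$, direct integration gives

$$G(u)\asymp s^{-\gamma}\sqrt{L(u)},\qquad\text{and hence}\qquad L(u)\le\epsilon G(u)+C_\epsilon ,\tag{9}$$

$$s(v)>2s(u)\ \Rightarrow\ L(u)\zeta(u,v)^2\ge cs^{-2\gamma}.\tag{10}$$

For $v>u$ put $D(u,v)=\int_u^v(v-w)|\beta'(w)|\,dw$, so that $A(u,v)e^{F(u)-F(v)}=e^{-D(u,v)}$. Since $|\beta'|$ and $L$ are decreasing,

$$D(u,v)\ge\frac12\Big(\int_u^v|\beta'|^{1/2}\Big)^2\ge L(u)\zeta(u,v)^2.\tag{11}$$

Finally, as $s\to0$, uniformly for $0<v-u\le3\Delta(u)$,

$$\zeta(u,v)\sim\frac{v-u}{\Delta(u)},\qquad D(u,v)\sim L(u)\zeta(u,v)^2 .\tag{12}$$

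We use two further levels, $u_2=t/\log^2t$ and $u_3=Q\alpha t^g$, where $Q$ is a large constant. For small $t$ we have $2u_3<u_2<t$. Put $\bar u=\max\{u,u_3\}$. For $\epsilon\in(0,1/2]$ and a large constant $q>a$, let

$$\Theta(u,v)=F(u)-F(v)+(1-\epsilon)L(u)[\zeta^+(u,v)]^2+q\log(\bar u/\bar v),$$

$$\lambda(u)=-\log\int e^{\Theta(u,v)}K(u,dv).$$

REMARK 1. The constants $q,Q,u_1,t_0$ can be chosen independently of $\epsilon$ so that $\lambda\ge-C$ on $[0,u_3)$ and $\lambda\ge1$ on $[u_3,u_1)$. Moreover, there is $\delta_\epsilon>0$ such that $\lambda(u)\ge(1-\epsilon)L(u)$ whenever $u\ge u_2$ and $s\le\delta_\epsilon$.

*Proof.* Let $u\ge u_3$. By (11) and $Z(u)\ge cu^a$, the range $v>u$ contributes to $e^{-\lambda(u)}$ at most

$$C\int_u^{u_0}e^{-\epsilon D(u,v)}\Big(\frac uv\Big)^{q-a}\frac{dv}v\le\min\Big\{\frac C{q-a},\,C_\epsilon\frac{\ell(u)}u\Big\}.$$

The second bound holds because $D(u,\cdot)$ is convex, vanishes at $u$, and is at least $c$ at $u+\ell(u)$.

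The function $w\beta(w)$ first increases and then decreases. Checking the endpoints shows that $w\beta(w)\ge Q/2$ on $[u_3,u_1]$ if $u_1$ and $t_0$ are small. For $Q\ge4q$ and $v<u$, this gives $(u/\bar v)^q\le\exp(\frac12\int_v^u\beta)$. Hence the range $v<u$ contributes at most

$$C\int_0^ue^{-\beta(u)(u-v)/2}\,\frac{v^{a-1}}{u^a}\,dv\le\frac C{u\beta(u)}\le C\min\Big\{\frac2Q,\frac{\ell(u)}u\Big\}.$$

The constants $C$ in these two displays do not depend on $q,Q,u_1$. Choosing $q$ and then $Q$ large, we obtain $\lambda\ge1$.

The same displays give $\lambda(u)\ge L(u)-\log(s/u)-C_\epsilon$. For $u\ge u_2$ we have $s/u\le CL(u)^2$, which proves the last assertion. For $u<u_3$,

$$e^{-\lambda(u)}\le CT(0)^{-a}\int_0^\infty(u_3/\bar v)^qv^{a-1}dv\le C .\qquad ∎$$

REMARK 2. For every $\epsilon>0$, $\ h\ge c_\epsilon\exp(-F-(1+\epsilon)G)$.

*Proof.* Let $J(u)=[u+\Delta(u),u+\Delta(u)+\ell(u)]$. For $v\in J(u)$, (8) gives $V'(v)/Z(u)\ge c/s$. As $s\to0$, (12) gives $D(u,v)\sim L(u)$ and $G(u)-G(v)\sim2L(u)$. Also $\ell/s\asymp e^{-L}$. Thus $H=\exp(-F-(1+\epsilon)G)$ satisfies

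$$\int_{J(u)}H(v)K(u,dv)\ge H(u)e^{(2\epsilon+o(1))L(u)}\ge H(u)$$

when $s$ is below some $\delta_\epsilon\le u_1$.

When $s\ge\delta_\epsilon$, either $u\ge u_1$ or one step reaches $[u_1,u_0]$ with probability at least $c_\epsilon$. So $h\ge c_\epsilon H$ there. Since $h=Kh$ below $u_1$, downward induction over intervals of length $\Delta(0)$ extends the inequality to all $u$. ∎

REMARK 3. Under $\hat P_u$, the mean number of visits to $[0,u_3)$ is at most $C$.

*Proof.* The function $A(u,v)$ is nondecreasing in $u$, so $Zh$ is nondecreasing on $[0,u_1)$. On $[0,2u_3]$ we have $Z\asymp T(0)^a$, and $K(u,[u_3,2u_3])\ge c$ for $u<u_3$. It follows that $h(u)\ge c\,h(u')$ for all $u,u'<u_3$.

At each visit to $[0,u_3)$, the unconditioned chain is killed with probability $Z(0)/(2Z(u))\ge c$. Therefore, from $u<u_3$, the conditioned chain makes more than $n$ visits with probability at most $C(1-c)^n$. The strong Markov property covers the other starting points. ∎

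Let $\tau_*$ be the last $n$ with $U_n<u_2$, with $\tau_*=0$ if there is none. Define the *defect* of step $n$ by

$$\xi_n=\begin{cases}1+(\zeta_n^+)^2-2\zeta_n&\text{if }n\ge\tau_*,\\ [1+(\zeta_n^+)^2]\,1\{U_n\ge u_2\}&\text{if }n<\tau_*.\end{cases}$$

The defect is nonnegative, and it is at least $(\zeta_n^+-1)^2$ if $U_n\ge u_2$. It is a function of $(U_n,U_{n+1},\ldots)$, since $n\ge\tau_*$ means that no later level is below $u_2$. Put

$$\mathcal N(\sigma)=\sigma^{-\gamma}|\log\sigma|^{-1/2}.$$

This is the order of the number of steps of size $\Delta$ needed to go from $s=\sigma$ to $s=2\sigma$. The next remark shows that the total defect is much smaller.

REMARK 4. Part (a) of the lemma holds. Moreover, for $0<\sigma\le2u_1$ and $\epsilon>0$, with sums taken over the $n<\tau$ such that $\sigma\le s_n<2\sigma$,

$$\hat E_u\sum[1+L_n(\zeta_n^+)^2]\le C\mathcal N(\sigma)|\log\sigma|,\tag{13}$$

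$$\hat E_u\sum\xi_n\le\epsilon\mathcal N(\sigma)+C_\epsilon .\tag{14}$$

*Proof.* Consider the product of the factors $\exp[\Theta(U_n,U_{n+1})+\lambda(U_n)]$, set to zero upon killing. It is a martingale of mean one for the unconditioned chain. Hence

$$h(u)\,\hat E_u\exp\sum_{n<\tau}[\Theta(U_n,U_{n+1})+\lambda(U_n)]\le1 .$$

By Remarks 1 and 3, the negative part of the exponent is integrable, so Jensen's inequality applies. The terms of $\Theta$ containing $F$ and $q$ telescope, and $\bar u\ge cs^g$. Put

$$\mathcal A=\sum_{n<\tau}\big[(1-\epsilon)L_n(\zeta_n^+)^2+\max\{\lambda(U_n),1\}\big].$$

By Remarks 1 and 3, replacing $\lambda$ by $\max\{\lambda,1\}$ increases the expectation by at most $C$. Using Remark 2 and (9), we obtain

$$0\le\hat E_u\mathcal A\le-\log h(u)-F(u)+CL(u)\le(1+2\epsilon)G(u)+C_\epsilon .\tag{15}$$

Since $F\asymp s^{1-g}$ and $G\le Cs^{1-g}$, part (a) follows from (15) and Remark 2. Taking $\epsilon=1/2$ and applying (15) at the first time that $s_n\ge\sigma$ gives (13).

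By (13), the number $N_\epsilon$ of steps with $s_n>\delta_\epsilon$ has mean at most $C_\epsilon$. Remark 1 and the identity $2L_n\zeta_n=G(U_n)-G(U_{n+1})$ give, along every path,

$$\frac{\mathcal A+C_\epsilon N_\epsilon}{1-\epsilon}\ \ge\ \sum_{n<\tau}L_n\xi_n+G(U_{\tau_*})-L(U_{\tau_*})-G(U_\tau).$$

Now $U_{\tau_*}\le\max\{u,u_2\}$ and $G(U_\tau)\le C$. If $u<u_2$, then

$$G(u)-G(u_2)\le CG(u)/\log^2t\le\epsilon G(u)+C_\epsilon .$$

By (9), it follows that

$$G(U_{\tau_*})-L(U_{\tau_*})-G(U_\tau)\ge(1-2\epsilon)G(u)-C_\epsilon .$$

Comparing with (15) and renaming $\epsilon$, we get $\hat E_u\sum_{n<\tau}L_n\xi_n\le\epsilon G(u)+C_\epsilon$. Applying this at the first time that $s_n\ge\sigma$ proves (14). ∎

*Proof of (b).* Multiply (13) by $(2\sigma)^r$ and sum over dyadic values $\sigma\le\delta$. ∎

*Proof of (c).* Summing over $\sigma=t,2t,4t,\ldots$ up to $2u_1$, we have $\sum\sigma^r\mathcal N(\sigma)\le CI_r(t)$. Since $I_r(t)\to\infty$, (13) and (14) give

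$$\hat E_0\sum_{n<\tau}s_n^{r+1}=o(I_r),\qquad \hat E_0\sum_{n<\tau}s_n^r\xi_n=o(I_r).\tag{16}$$

Also $u_2^r\hat E_0\tau\le Ct^{r-\gamma}|\log t|^{1/2-2r}=o(I_r)$. Hence the steps with $n<\tau_*$ contribute $o(I_r)$ to $\hat E_0\sum U_n^r$.

For the remaining steps, put $\Phi(u)=\int_0^uw^r\Delta(w)^{-1}dw$. We claim that for $n\ge\tau_*$

$$|\Phi(U_{n+1})-\Phi(U_n)|\le Cs_n^r(1+\xi_n).\tag{17}$$

If $s_{n+1}\le2s_n$, the left side is at most $Cs_n^r|\zeta_n|$, because $\Phi'=w^r|G'|/(2L)$ and $w^r/L(w)$ is increasing. Otherwise it is at most $Cs_n^{r-\gamma}L_n$, which is at most $Cs_n^r\zeta_n^2$ by (10). This proves (17).

Let $\epsilon\le1/2$. If $|\zeta_n-1|>\epsilon$, then $\xi_n\ge\epsilon^2$. If $|\zeta_n-1|\le\epsilon$ and $U_n\ge u_2$, then (12) shows that, as $s_n\to0$, the step is $o(U_n)$ and the increment of $\Phi$ is $U_n^r(\zeta_n+o(1))$. Hence, for a suitable $\delta_\epsilon$ and all $n\ge\tau_*$,

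$$|\Phi(U_{n+1})-\Phi(U_n)-U_n^r|\le2\epsilon U_n^r+C_\epsilon s_n^r\xi_n+C\,1\{s_n>\delta_\epsilon\text{ or }n=\tau_*\}.$$

Sum this inequality and use (13) and (16). We have $\Phi(U_\tau)=\Phi(u_1)+O(1)$ and $\Phi(U_{\tau_*})\le u_2^{r+1}/\Delta(0)=o(I_r)$. Therefore

$$\Big|\hat E_0\sum_{n<\tau}U_n^r-\Phi(u_1)\Big|\le2\epsilon\,\hat E_0\sum_{n<\tau}U_n^r+o(I_r).$$

Finally,

$$\Phi(u_1)=\sqrt{\frac g{\alpha(g-1)}}\int_0^{u_1}\frac{w^r\,dw}{(w+t)^{1+\gamma}\,|\log(w+t)|^{1/2}}\sim I_r(t).$$

For $r<\gamma$ this follows by substituting $w=ty$. For $r=\gamma$ it follows by comparison with $\int_t^{u_1}w^{-1}|\log w|^{-1/2}dw$. ∎

*Proof of (d).* Fix $u>0$. As $t\to0$, $K(v,\cdot)$ converges in total variation for every $v>0$. Hence so does the law of the first $n$ steps from $u$. By (15), $P_u[n<\tau<\infty]\le CG(u)/n$, and $G(u)$ is bounded in $t$. Thus the restriction of the path law to $\{\tau<\infty\}$ converges in total variation. By (a), $h(u)$ has a positive limit, and so $\hat P_u$ converges too.

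To pass from $\hat P_\sigma$ to $\hat P_0$ we use a coupling. It suffices to couple these two chains so that, with probability tending to $1$ as $\sigma\to0$, uniformly in $t\le\sigma/2$, they have the same value of $U_{\tau_\delta}$. The two copies need not move at the same times.

*Step 1: most intervals are crossed regularly.* Call a step from $y$ to $v$ *regular* if $|v-y-\Delta(y)|\le\Delta(y)/20$. Call $y$ *good* if the conditioned step from $y$ is regular with probability at least $1/2$. Call a step *bad* if it is irregular or starts from a level which is not good.

By (12), an irregular step from $[\sigma/2,4\sigma]$ satisfies $1+\zeta_n^+\le C\xi_n$. The mean number of visits to levels in this interval which are not good is at most twice the mean number of irregular steps from it. Hence (14) gives

$$\hat E\sum_{\text{bad steps from }[\sigma/2,4\sigma]}(1+\zeta_n^+)=o(\mathcal N(\sigma)).\tag{18}$$

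By (10) and (13), with probability $1-o(1)$ no step with $s_n\le\sigma$ has $s_{n+1}>2s_n$. On this event no step from below $\sigma/2$ reaches $2\sigma$.

Put $\bar\Delta=\Delta(4\sigma)$. Divide $[2\sigma,4\sigma]$, up to a remainder, into blocks $[z,z+3\bar\Delta)$. Their number is of order $\mathcal N(\sigma)$. Call a block *clean* if no step is bad from the first one ending at or above $z$ through the first one ending at or above $z+3\bar\Delta$.

If a block is not clean, the first bad step in this range either starts in the block or crosses $z$ upwards. A step from $[\sigma/2,4\sigma]$ accounts in this way for at most $C(1+\zeta_n^+)$ blocks. By (18), with probability $1-o(1)$ at least three quarters of the blocks are clean.

*Step 2: the coupling.* Call two levels $y<y'$ in $[2\sigma,4\sigma]$ *close* if both are good and $y'-y\le0.6\Delta(y)$. If the current levels are close, both copies make a step under a maximal coupling. Otherwise only the lower copy makes a step. Once the levels coincide, the copies move together. If one exceeds $4\sigma$ before this happens, the coupling fails and they are completed independently. Each copy has the correct law, and if $4\sigma<\delta$, success implies that they have the same $U_{\tau_\delta}$.

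For a close pair, both transition laws give mass at least $1/2$ to

$$J=[y+0.95\Delta(y),\ y'+1.05\Delta(y')].$$

This interval lies above $y'$ and has length at most $(0.7+o(1))\Delta(y)$. In the ratio of the two transition densities, the factor $h(v)V'(v)$ cancels. By (5), this ratio varies on $J$ by a factor of at most

$$4\exp\{(\beta(y)-\beta(y'))|J|\}\le4\exp\{(0.84+o(1))L(y)\}\le4\sigma^{-0.9\gamma}.$$

Either the ratio is at most $1$ throughout $J$, or it is at least $\sigma^{0.9\gamma}/4$ throughout $J$. In both cases the copies meet with probability at least $\sigma^{0.9\gamma}/8$.

*Step 3: there are many close pairs.* Suppose that the coupling fails, and consider a block which is clean for both copies. Until both have reached $z$, a copy which has reached $z$ can move only as a member of a close pair. It therefore stays below $z+2\bar\Delta$. So at some moment both copies lie in $[z,z+2\bar\Delta)$.

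From then on, the lower copy makes regular steps until the pair is close. Indeed, a regular step from $y$, taken when the gap exceeds $0.6\Delta(y)$, overshoots the other copy by at most $0.45\Delta(y)$. Thus the block contains a close pair.

By Step 1, with probability $1-o(1)$ at least half of the blocks are clean for both copies. The probability of failure is therefore at most

$$o(1)+(1-\sigma^{0.9\gamma}/8)^{c\mathcal N(\sigma)},$$

which tends to $0$ with $\sigma$. ∎

### B. PROOF OF LEMMA 2

In the first case of the lemma put $r=\lfloor\gamma\rfloor+1$. In both cases the coefficients of index less than $r$ agree. Write $b=b_{j,r}-b_{i,r}$ and

$$\psi=\frac{\rho_iV_j'}{\rho_jV_i'},\qquad \bar\psi=\frac{\rho_iZ_j}{\rho_jZ_i},\qquad w=\log\frac\psi{\bar\psi}.$$

The function $\psi$ is bounded away from $0$ and $\infty$, and by (4)

$$\psi(u)=1+\frac{a+r}a\,b\,u^r+O(u^{r+1}).$$

The number $\bar\psi(u)$ is the mean of $\psi$ under the law $A(u,v)dV_i(v)/Z_i(u)$. By (4) and (8), the $r$th moment of this law is $\frac a{a+r}u^r+O(s^{r+1}+Ts^{r-1})$, and the next moment is $O(s^{r+1})$. Hence

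$$w(u)=\frac ra\,b\,u^r+O(s^{r+1}+s^{r+2\gamma}).\tag{19}$$

By (5), $K_j(u,dv)=[\psi(v)/\bar\psi(u)]K_i(u,dv)$. With superscripts indicating the well, it follows that

$$\frac{h_j(u)}{h_i(u)}\,\frac{d\hat P^j_u}{d\hat P^i_u}=\frac{\psi(U_\tau)}{\psi(u)}\exp\sum_{n<\tau}w(U_n).$$

Jensen's inequality in both directions (the Gibbs–Bogoliubov inequality) gives

$$\hat E_u^i\sum_{n<\tau}w(U_n)-C\ \le\ \log\frac{h_j(u)}{h_i(u)}\ \le\ \hat E_u^j\sum_{n<\tau}w(U_n)+C.\tag{20}$$

If $r\le\gamma$, the error in (19) is $O(s^{r+1})$. By Lemma 1(c), both bounds in (20) at $u=0$ are asymptotic to $(r/a)\,b\,I_r(t)$. This proves the second assertion.

Now let $r>\gamma$. Then $|w|\le Cs^r$. By (20) and Lemma 1(b), the function $\Psi=\psi h_j/h_i$ is bounded away from $0$ and $\infty$, uniformly in $t$. Let $t\le\delta<u_1$ and $\Sigma=\sum_{n<\tau_\delta}w(U_n)$. For paths stopped at $\tau_\delta$,

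$$\Psi(0)\,d\hat P_0^j=e^\Sigma\,\Psi(U_{\tau_\delta})\,d\hat P_0^i .$$

Consequently

$$\Psi(0)-\hat E_0^i\Psi(U_{\tau_\delta})=\hat E_0^i[(e^\Sigma-1)\Psi(U_{\tau_\delta})]=\Psi(0)\,\hat E_0^j[1-e^{-\Sigma}].$$

This quantity lies between $-C\hat E_0^i|\Sigma|$ and $C\hat E_0^j|\Sigma|$, so it is $O(\delta^{(r-\gamma)/2})$ by Lemma 1(b). For fixed $\delta$, the mean $\hat E_0^i\Psi(U_{\tau_\delta})$ converges as $t\to0$, by Lemma 1(d) and bounded convergence. Letting $\delta\to0$ shows that $\Psi(0)=h_j(0)/h_i(0)$ converges. ∎

### C. PROOF OF LEMMA 3

The first remark adapts the chain of balls used in [11].

REMARK 5. For every $x\in X$ and every $l$ there are sets $O_1,\ldots,O_{N-1}\subset X\setminus B_{u_0}$, each of measure at least $c$, with the following property. Setting $O_0=\{x\}$ and $O_N=W_l$, any two points of consecutive sets are within distance $R$.

If $\phi(x)\ge\epsilon$, the frozen chain follows these sets and ends in a given $E\subset W_l$ with probability at least $c_\epsilon m(E)$. For all $x$ and all $\epsilon\le u_0/2$,

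$$P_t^{N+1}(x,E)\ge c_\epsilon\,e^{-2\epsilon/(\alpha t^g)}\,m(E\cap W_1).\tag{21}$$

*Proof.* Divide the segment $[x,x_l^*]$ into $N$ equal parts, each shorter than $R/4$. Intersect the balls of radius $R/8$ around the division points with $X\setminus B_{u_0}$. By Assumption 1, these sets have measure at least $c$ when $u_0$ is small.

If $\phi(x)\ge\epsilon$, all temperatures along such a path are at least $c_\epsilon$, which proves the second assertion. For (21), use one preliminary move. If $\phi(x)<\epsilon$, move to $\{\epsilon\le\phi\le2\epsilon\}$ within the same well. Otherwise move to $O_1$. ∎

Let $W_i^\circ=W_i\cap\{\phi<u_1\}$. Declare an accepted move from $x\in W_i^\circ$ to $y\in W_i$ to be a *renewal of type $i$* with probability $A(0,\phi(y))/[2A(\phi(x),\phi(y))]$. An iteration from $x\in W_i^\circ$ is then a renewal with probability $\theta(x)Z_i(0)/2$. After a renewal, the law of the new point does not depend on the past, and its level has law $2K_i(0,\cdot)$.

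The types of successive renewals therefore form a Markov chain, with some transition matrix $\Pi$. By the ergodic theorem, renewals of type $i$ have frequency

$$\nu_i=\tfrac12Z_i(0)\int_{W_i^\circ}\theta\,d\pi_t,\qquad\text{and}\qquad\nu\Pi=\nu .\tag{22}$$

Until the next renewal or the exit from $W_i^\circ$, the accepted points can be generated as follows. Run the level chain, with killing representing renewal, and draw each point from Lebesgue measure on $W_i$ conditioned on its level. At each point $x$, with a certain probability $e(x)$, replace the next step by a *long jump* to $X\setminus W_i$.

The other wells are out of reach, so a long jump ends above level $u_0$. With $u=\phi(x)$, (8) and Lemma 1(a) give

$$e(x)\le m(X)\,e^{-(u_0-u_1)/T(u)}/Z_i(u)\le Cs^gh_i(u).$$

REMARK 6. Start from $x\in W_i^\circ$ at level $u$. The probability that this construction ends with a long jump from a level below $\delta$ is at most $Ch_i(u)\sqrt{\delta+t}$. The probability of leaving $W_i^\circ$ before the next renewal lies between $h_i(u)$ and $Ch_i(u)$. Immediately after a renewal of type $i$, the same bounds hold with $2h_i(0)$ in place of $h_i(u)$.

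*Proof.* The first probability is at most

$$C\,E_u\sum_{n<\tau}s_n^gh_i(U_n)1\{U_n<\delta\}=Ch_i(u)\,\hat E_u\sum_{n<\tau}s_n^g1\{U_n<\delta\},$$

where terms after killing are zero. Lemma 1(b) applies, and $(g-\gamma)/2\ge1/2$. The frozen chain leaves $W_i^\circ$ before renewal exactly when the level chain has $\tau<\infty$ or a long jump occurs. This proves the second assertion. The last follows by integrating against $2K_i(0,\cdot)$. ∎

REMARK 7. Let $\epsilon\le u_1$, $\phi(x)\ge\epsilon$ and $l\in\{1,\ldots,M\}$. For small $t$, with probability at least $c_\epsilon$ the next renewal has type $l$ and at most $N$ iterations are spent in $\{\phi\ge\epsilon\}$ before it.

*Proof.* Follow the path of Remark 5 into $W_l\cap B_\delta$. No renewal occurs on this path. Since $h_l\ge c_\epsilon$ above level $\epsilon$, Remark 6 shows that the probability of then reaching $\{\phi\ge\epsilon\}$ before a renewal is at most $C_\epsilon\sup_{u\le\delta}h_l(u)$. By Lemma 1(a), this is below $1/2$ for small $\delta$ and $t$. ∎

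We now prove the lemma. Let $\chi_l(x)$ be the probability, starting from $x$, that the next renewal has type $l$.

We first show that $\chi_l(x)$ converges as $t\to0$ whenever $\phi(x)>0$. Fix a small $\delta<\phi(x)$. By Remark 5, the entrance time into $\{\phi<\delta\}$ has geometric tails, uniformly in $t$. On $\{\phi\ge\delta\}$ the kernels $P_t$ converge uniformly in total variation, and the renewal probability per iteration tends to $0$. Hence the probability that the entrance occurs in $W_l$ converges. By Remark 6, this probability differs from $\chi_l(x)$ by at most $o(1)+C\max_i\sup_{u\le\delta}h_i(u)$. The claim follows by letting $\delta\to0$.

Let $l\ne i$, and let $\bar\chi_l(v)$ be the conditional mean of $\chi_l$ over $W_i$ given $\phi=v$. By Remark 6, $\bar\chi_l/h_i\le C$, and

$$\frac{\Pi_{il}}{2h_i(0)}=\hat E_0^i\Big[\frac{\bar\chi_l}{h_i}(U_{\tau_\delta})\Big]+O(\sqrt{\delta+t}).$$

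For fixed $\delta$, the expectation converges by Lemma 1(d) and bounded convergence. So $\Pi_{il}/h_i(0)$ has a finite limit. The limit is positive by Remarks 6 and 7.

By (22), the vector $(\nu_ih_i(0))_i$ is invariant for the continuous-time chain with jump rates $\Pi_{il}/h_i(0)$. These rates have positive limits. Therefore

$$\frac{\nu_ih_i(0)}{\nu_jh_j(0)}\quad\text{has a limit in }(0,\infty).\tag{23}$$

By Remark 7, the mean number of iterations spent in $\{\phi\ge\epsilon\}$ between two consecutive changes of renewal type is at most $C_\epsilon$. The frequency of such changes is $\sum_i\sum_{l\ne i}\nu_i\Pi_{il}$. By the ergodic theorem and (23), for every $j$,

$$\pi_t(\phi\ge\epsilon)\le C_\epsilon\sum_i\nu_ih_i(0)\le C_\epsilon\nu_jh_j(0)=o(\pi_t(W_j)),$$

since $\nu_j\le\pi_t(W_j)$ and $h_j(0)\to0$. This is the second assertion of the lemma.

It also shows that $\nu_i\sim\frac12Z_i(0)\theta(x_i^*)\pi_t(W_i)$. Since $Z_i(0)/Z_j(0)\to\rho_i/\rho_j$, the first assertion follows from (23). ∎

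### D. PROOF OF THEOREM 1

We may assume that $\eta\le1/(dN)$. By (3), up to iteration $k$ every candidate is accepted with probability at least $k^{-1/N}$. The last move of the path in Remark 5 is a descent. Hence, given any past, a group of $N$ iterations before time $k$ ends in $B_{k^{-\eta}}$ with probability at least $ck^{-a\eta-(N-1)/N}$. It follows that

$$P[f^*_{\lfloor k/2\rfloor}>f^*+k^{-\eta}]\le\exp(-ck^{1/(2N)}).\tag{24}$$

Let $n_k=\lceil k^{\eta/4}\rceil$. Outside the event in (24), at each iteration $j\in[k-n_k,k)$ the algorithm uses the kernel $P_{t'}$, where

$$t'=t_j-(f_j^*-f^*),\qquad |t'-t_k|\le Cn_kk^{-\eta}.$$

Since $|\partial A/\partial t|\le g/t$, this kernel differs from $P_{t_k}$ by at most $Cn_kk^{-\eta}/t_k$ in total variation. Thus the last $n_k$ iterations can be coupled with those of the frozen chain $P_{t_k}$, with failure probability at most $Cn_k^2k^{-\eta}/t_k=O(k^{-\eta/3})$.

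Choose $\epsilon$ in (21) with $2\epsilon/(N\Omega)\le\eta/8$. By (3), the Doeblin constant of $P_{t_k}^{N+1}$ is at least $ck^{-\eta/8}$. After $n_k$ iterations from any point, the law of the frozen chain is therefore within $\exp(-ck^{\eta/8})$ of $\pi_{t_k}$. Adding the three errors proves the theorem. ∎

### E. PROOF OF OBSERVATION 2

Take $X=[-1,9]$, $R=1$ and a large number $\mu$. Let

$$f(x)=\begin{cases}\min\{x^2,1\}&\text{on }[-1,2],\\ \mu&\text{on }[2+e^{-\mu},4],\\ \sqrt\mu&\text{on }[4.1,5.9],\\ \min\{(x-8)^2,1\}&\text{on }[6,9],\end{cases}$$

with linear interpolation in the gaps. Then $h_1=h_2=h$, $Z_1=Z_2$ and $\theta(0)=\theta(8)$. By Appendix C,

$$p_2/p_1=\lim_{t\to0}\nu_2/\nu_1=\lim_{t\to0}\Pi_{12}/\Pi_{21}.$$

The constants in Remark 6, and those below, do not depend on $\mu$.

An exit from $W_1^\circ$ ends in $[-1,2]$. A move from there to a point beyond $2$ must start in $[1,2]$, and it has probability at most $Ce^{-c\mu}$ per iteration. By the argument of Remark 7, applied inside $[-1,2]$, the mean number of iterations in $[1,2]$ before such a move or a renewal is bounded. Hence $\Pi_{12}\le Ce^{-c\mu}h(0)$.

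After an exit from $W_2^\circ$, the chain can reach the bottom of $W_1$ in a bounded number of moves by way of the plateaus. The ascents from $1$ to $\sqrt\mu$ and from $\sqrt\mu$ to $\mu$ are each accepted with probability at least $e^{-\sqrt\mu/\alpha}$, because $g>1$. Hence $\Pi_{21}\ge ce^{-2\sqrt\mu/\alpha}h(0)$. It follows that $p_2/p_1\to0$ as $\mu\to\infty$. ∎
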